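# Lower Bounds for Linear Fast Gauss Transforms with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Gray and Moore obtained relative-error Gaussian sums across bandwidth scales by combining linear translation operators with adaptive pruning. Here we ask how much of the work better linear operators could take over. We allow any linear circuit, with subtraction and arbitrary complex coefficients, and require relative error 1/2 for every subset of the references. For $N$ uniformly random queries and references on an interval and bandwidth $h$, we prove that a method making $t$ binary decisions about the subset needs, with high probability,
$$\Omega\big(N\min\{N/(t+1),\ \log(1/h)/\log N\}\big)$$
operations. The first term is tight up to a constant at small enough bandwidths. The dependence on $h$ is tight up to a power: in exact arithmetic, $O(N\log^8(N/h))$ operations suffice with no decisions. The lower bound is superlinear only at superpolynomially small bandwidths. For methods that make no decisions and whose wiring depends only on a grid of cells, we also rule out linear cost at depth $N^{o(1)}$ at the usual density-estimation bandwidth $N^{-1/(D+4)}$, in every fixed dimension $D\ge5$.

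## 1 Linear Gaussian Summation

We consider the sums
$$G_w(x_i)=\sum_{j=1}^N w_jK(x_i,r_j),\qquad K(x,r)=e^{-\|x-r\|^2/2h^2},$$
for queries $x_1,\dots,x_N$ and references $r_1,\dots,r_N$ in $[0,1]^D$, with bandwidth $0<h\le1$. A vector $w\in\{0,1\}^N$ selects a subset of the references, such as a class or a cross-validation fold. The dual-tree fast Gauss transform (DFGT) of [12] approximates each sum to a prescribed relative error. It has a discrete part and a continuous part, and we charge for them separately.

**Discrete aspect: decisions.** The truncation bounds of [12] control absolute error. To obtain relative error, DFGT compares them with a running lower bound $G^{\min}$ on the sums. The outcomes of these comparisons depend on $w$. We call any binary test that depends on $w$ a *decision*. Tests that involve only the points and $h$ are free.

**Continuous aspect: circuits.** Once the trees, expansion centers and decisions are fixed, the computation is linear in $w$. This covers forming the moments, the three translation operators, and evaluating the series. We allow these steps to be replaced by any *linear circuit*. This is a directed acyclic multigraph with $N$ input sources, $N$ output sinks, and a complex label on each edge. The inputs hold $w$. Every other node holds the sum, over its incoming edges, of the label times the value at the tail.

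The *size* of a circuit is its number of edges, its *depth* is the length of its longest path, and its *wiring* is the graph without the labels. The naive algorithm has size $N^2$. The flat transform of [8] has depth three.

A circuit is *accurate on $w$* if its outputs satisfy $|\widetilde G_i-G_w(x_i)|\le G_w(x_i)/2$ for all $i$. A method with $t$ decisions chooses among at most $2^t$ circuits. We therefore let $S(t)$ be the least $s$ for which some family of at most $2^t$ circuits, each of size at most $s$, contains an accurate circuit for every $w\in\{0,1\}^N$. The wirings and labels may depend on the points and $h$ in any way, and finding them is free. Clearly $N\le S(t)\le N^2$.

Known hardness results for Gaussian summation assume the strong exponential time hypothesis and a growing dimension [1, 3, 9]. On a line, a weighted Gaussian sum is a rescaled two-dimensional softmax normalizer. These can be computed in near-linear time by an algorithm that first locates the dominant terms [10]. Any polynomially superlinear bound on a line must therefore account for decisions or for precision.

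For linear circuits, the bounds of [6, 13] restrict the size of the coefficients. Strassen's method [18] does not, but it needs a separate scale of magnitude for each operation that it counts. The closest work to ours is that of Shoup and Smolensky [16], which Kumar and Volk [11] combined with sets having distinct sums. We take from them the idea of counting products of matrix entries as polynomials in the labels. Their bounds concern exact computation. They rest on linear independence over $\mathbb Q$, which rounding the entries destroys.

Our approach is to regard all $N$ queries as one query in $N$ dimensions. A small wiring then gives a short relative-error expansion of the exponential kernel in that dimension, and a short expansion can be valid only on a tiny set of queries. To our knowledge, this yields the first unconditional superlinear bound for constant-relative-error Gaussian summation on random points with unrestricted coefficients and depth.

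Below, *random points* means $2N$ independent uniform points of $[0,1)$. *With high probability* means with probability tending to one as $N\to\infty$, for any prescribed $h=h(N)$ and $t=t(N)$.

## 2 Expansion Lengths and Lower Bounds

The first lemma bounds the length of any expansion that has relative accuracy at many separated points. The subspace $W$ is the span of the terms of the expansion.

**Lemma 2.1. Length of a relative-error expansion:** *Let $J_1,\dots,J_n$ be intervals. Let $\Lambda_1,\dots,\Lambda_n$ be nonempty finite sets of reals, the elements of each being at least $\rho$ apart, and put $\Lambda=\prod_i\Lambda_i$. Cut $J_i$ into $|\Lambda_i|$ equal pieces. Fix a subspace $W\subseteq\mathbb C^\Lambda$ and a function $g:\Lambda\to\mathbb R$. Suppose that $\mathcal X\subseteq\prod_iJ_i$ has the following properties.*

1. *Every coordinate of every $x\in\mathcal X$ is at least $\mu$ from the endpoints of its piece.*
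2. *Any two members of $\mathcal X$ lie in different pieces in at least $d\ge1$ coordinates.*
3. *For each $x\in\mathcal X$ there is $f_x\in W$ with $\big|\ln|f_x(\lambda)|-\lambda\cdot x/h^2-g(\lambda)\big|\le E$ for all $\lambda\in\Lambda$.*

*If $d\rho\mu/h^2\ge2E+\ln|\Lambda|$, then $|\mathcal X|\le\dim W$.*

*Proof.* Write $\Lambda_i=\{\lambda_{i,1}<\lambda_{i,2}<\cdots\}$, and let $u_{i,c}$ be the boundary between pieces $c$ and $c+1$ of $J_i$. Define
$$\psi_i(\lambda_{i,1})=0,\qquad \psi_i(\lambda_{i,c+1})=\psi_i(\lambda_{i,c})+(\lambda_{i,c+1}-\lambda_{i,c})\,u_{i,c}.$$
When $c$ increases by one, $\lambda_{i,c}x_i-\psi_i(\lambda_{i,c})$ changes by $(\lambda_{i,c+1}-\lambda_{i,c})(x_i-u_{i,c})$. This expression is therefore largest when $c$ is the piece containing $x_i$. For every other $c$ it is smaller by at least $\rho\mu$.

Let $\lambda(x)\in\Lambda$ be the tuple of maximizers, and put $\psi(\lambda)=\sum_i\psi_i(\lambda_i)$. Form the square matrix
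$$A_{x,x'}=f_x(\lambda(x'))\exp\big(-g(\lambda(x'))-\psi(\lambda(x'))/h^2\big),\qquad x,x'\in\mathcal X.$$
For $x'\ne x$, properties 2 and 3 give
$$|A_{x,x}|\ge e^{d\rho\mu/h^2-2E}|A_{x,x'}|\ge|\Lambda|\,|A_{x,x'}|.$$
Property 2 also gives $|\mathcal X|\le|\Lambda|$. So $A$ is strictly diagonally dominant, and the vectors $f_x$ are linearly independent. $\square$

We next obtain such expansions from circuits. Take $D=1$ and $N\ge16$, and fix integers $1\le k\le N\le L$.

Call the references *generic* if $|\sum_jn_jr_j|\ge L^{-4k}$ for every nonzero integer vector $(n_j)$ that has at most $k$ nonzero entries, all of absolute value less than $L$. There are at most $(2NL)^k$ such vectors. For random references, each one violates the inequality with probability at most $2L^{-4k}$. Genericity thus fails with probability at most $4/N^2$.

Let some of the queries be independent and uniform in intervals $J_i$ of length at least $1/N$. Cut each $J_i$ into $L^k$ equal pieces, and call these queries *interior* if each is at least $L^{-4k}$ from the endpoints of its piece. This fails with probability at most $2N^2L^{-3k}\le2/N$.

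A *probe plan* assigns to each of these queries $k_i\le k$ distinct references $r^{i,u}$ and weight vectors $w^{i,u}$, for $1\le u\le k_i$, such that
$$1\le G_{w^{i,u}}(x)/K(x,r^{i,u})\le 4/3\qquad\text{for all }x\in J_i. \tag{1}$$
Each probe thus exposes one kernel entry. The next lemma charges the circuit for every exposed entry.

**Lemma 2.2. Cost of probed entries:** *Fix generic references and a probe plan. Suppose that $h\le L^{-6k}$ and $s\le N^2$. The probability that the queries are interior and some circuit of size at most $s$ is accurate on all vectors of the plan is at most*
$$N^{7s}\,L^{\,s-\sum_ik_i}.$$

*Proof.* Pad the circuit to $s$ edges using zero labels, and delete isolated internal nodes. At most $2N+2s\le4N^2$ nodes remain, so there are at most $(4N^2)^{2s}\le N^{5s}$ wirings. Fix one of them.

Let $y_{i,u}(\theta)$ be output $i$ on input $w^{i,u}$, as a function of the labels $\theta\in\mathbb C^s$. It is a fixed multilinear polynomial, because a path uses each edge at most once. Put
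$$\Lambda_i=\Big\{\sum_{u\le k_i}n_{i,u}\,r^{i,u}: n_{i,u}\in\{0,\dots,L-1\}\Big\}.$$
By genericity, these $L^{k_i}$ sums are at least $\rho=L^{-4k}$ apart. Hence $\lambda\in\Lambda$ determines the integers $n_{i,u}$, and we may define
$$F_\lambda(\theta)=\prod_{i,u}y_{i,u}(\theta)^{n_{i,u}},\qquad g(\lambda)=-\sum_{i,u}n_{i,u}\,(r^{i,u})^2/2h^2 .$$
Each product has fewer than $N^2L$ factors, so its degree in each label is less than $N^2L$. Expanding in monomials shows that all the vectors $(F_\lambda(\theta))_{\lambda\in\Lambda}$ lie in one subspace $W$ of dimension at most $(N^2L)^s$.

Suppose that some labeling is accurate on the plan for the query tuple $x$. Multiply the labels entering output $i$ by $e^{x_i^2/2h^2}$, and call the new labeling $\theta_x$. Accuracy and (1) give
$$\tfrac12\le|y_{i,u}(\theta_x)|\exp\big(-x_ir^{i,u}/h^2+(r^{i,u})^2/2h^2\big)\le2. \tag{2}$$
So $f_x=(F_\lambda(\theta_x))_\lambda$ has property 3 of Lemma 2.1 with $E=N^2L\le L^3$.

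Interior tuples have property 1 with $\mu=L^{-4k}$, since the partition into $L^k$ pieces refines the partition into $L^{k_i}$ pieces. Also $\ln|\Lambda|\le N^2\ln L\le L^3$ and $\rho\mu/h^2\ge L^{4k}\ge3L^3$. Lemma 2.1 therefore applies with $d=1$.

It follows that the interior tuples served by this wiring meet at most $(N^2L)^s$ of the $L^{\sum k_i}$ equally likely products of pieces. Summing over the wirings gives the bound. $\square$

A method with few decisions must use one circuit for many subsets. Those subsets supply the probes for our main result.

**Theorem 2.3. Lower bound for arbitrary wiring:** *There is an absolute constant $c>0$ such that, for random points, with high probability*
$$S(t)\ \ge\ cN\min\Big\{\frac N{t+1},\ \frac{\log(1/h)}{\log N}\Big\}.$$
*If $\log(1/h)/(N\log N)\to\infty$, then with high probability $S(0)=(1-o(1))N^2$.*

*Proof.* Put
$$B=2(t+1),\qquad m=\frac N{3B},\qquad L=N,\qquad k=\Big\lfloor\min\Big\{\frac m{32},\frac{\log(1/h)}{6\log N}\Big\}\Big\rfloor .$$
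If $k<400$, the first claim follows from $S(t)\ge N$. Assume that $k\ge400$. It suffices to rule out size $s=\lfloor kN/400\rfloor$.

*Blocks.* Cut $[0,1)$ into $3B$ intervals of length $\ell=m/N$, and call every third one a *block*. A block is *full* if it holds at least $m/2$ queries and at least $m/2$ references. By Chernoff's bound, a given block fails to be full with probability at most $2e^{-m/8}\le1/4$.

With high probability, at least $B/2=t+1$ blocks are full. For $m\ge N^{1/4}$, this follows from a union bound. Otherwise $B>N^{3/4}/3$. Moving one point changes the number of full blocks by at most one, so McDiarmid's inequality bounds the failure probability by $e^{-B^2/16N}=o(1)$.

Condition on generic references and on the block, if any, that contains each query. Keep the first $t+1$ full blocks. The queries in them remain independent and uniform in their blocks, which we take as the intervals $J_i$.

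Let $\mathcal W$ consist of the vectors that select exactly one reference from each kept block and none elsewhere. A point of a kept block is within $\ell$ of the reference selected there, and at least $2\ell$ from the other selected references. Since $\ell\ge1/N$ and $h\le N^{-6}$, the other terms total at most $Ne^{-3\ell^2/2h^2}\le1/3$ times the main term. Thus (1) holds for every vector in $\mathcal W$, with the reference that it selects in $J_i$.

*Probes.* Suppose that $S(t)\le s$. Then one circuit is accurate on a subset $\mathcal W'\subseteq\mathcal W$ of density at least $2^{-t}$. We choose $k$ members of $\mathcal W'$ in turn.

Each kept block has at least $16k$ references. So at any stage, a uniform member of $\mathcal W$ repeats an earlier selection in a given block with probability at most $1/16$, independently across blocks. It repeats in half or more of the blocks with probability at most
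$$2^{t+1}16^{-(t+1)/2}<2^{-t}.$$
Some member of $\mathcal W'$ therefore selects a new reference in at least half of the kept blocks, and we choose it.

Probe each query with the distinct references selected in its block, using for each the first vector that selected it. The resulting plan satisfies
$$\sum_ik_i\ \ge\ k\cdot\frac{t+1}2\cdot\frac m2=\frac{kN}{24}.$$
This plan may depend on the queries. However, it is determined by $k$ binary vectors, so there are at most $2^{kN}$ possibilities. Whether the queries are interior does not depend on the plan. By Lemma 2.2 and a union bound, the conditional probability that $S(t)\le s$ is at most
$$\frac2N+2^{kN}N^{8s-kN/24}\le\frac2N+\big(2N^{-1/50}\big)^{kN}=o(1).$$

For the second claim, take $k=N$, $L=\lfloor h^{-1/(6N)}\rfloor$ and $J_i=[0,1)$. Then $\log L/\log N\to\infty$. Probe every query with all $N$ unit vectors, and let
$$s=\Big\lfloor\frac{N^2-1}{1+7\log N/\log L}\Big\rfloor=(1-o(1))N^2.$$
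The bound of Lemma 2.2 is then at most $1/L$. $\square$

The cost of counting wirings is what forces $h$ to be so small in Theorem 2.3. A grid or octree method whose tests use only the cells keeps its wiring when the queries move within their cells. For such methods the argument reaches ordinary bandwidths.

**Theorem 2.4. Lower bound for fixed wiring:** *Let $N=n^D\ge2$. Let the references be the grid $\{0,1/n,\dots,(n-1)/n\}^D$, and let query $i$ range over the cell $r_i+[0,1/n)^D$. Suppose that one wiring, of size $s$ and depth $\Delta$, can be labeled for every such query tuple so as to be accurate on all unit vectors. Put*
$$p=\min\Big\{n,\Big\lfloor\frac1{4h\sqrt n\,\ln N}\Big\rfloor\Big\},\qquad P=\frac{(p/2)^D}{e}.$$
*If $p\ge1$, then*
$$s\ge\Delta N\Big(\frac{P^{1/\Delta}}e-1\Big)\qquad\text{and}\qquad s\ge\frac{N\ln P}{1+\ln(1+\Delta)}.$$

*Proof.* We apply Lemma 2.1 to all $ND$ query coordinates. For each coordinate, use the set $\{u\lfloor n/p\rfloor/n:0\le u<p\}$, whose elements are at least $\rho=1/(2p)$ apart. An element $\lambda\in\Lambda$ then names one reference $\lambda_i$ for each query $i$.

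Let $F_\lambda(\theta)$ be the product over $i$ of output $i$ on the unit vector of $\lambda_i$. It has total degree at most $N\Delta$ in the labels, so we may take $\dim W\le\binom{s+N\Delta}{s}$. After rescaling as in (2), property 3 holds with $E=N$ and $g(\lambda)=-\sum_i\|\lambda_i\|^2/2h^2$.

Place every coordinate at the midpoint of a piece, so that $\mu=1/(2np)$. Take $d=\lceil N/\ln N\rceil$. Then
$$\frac{d\rho\mu}{h^2}\ge\frac N{4np^2h^2\ln N}\ge4N\ln N\ge2E+\ln|\Lambda|.$$
Choose $\mathcal X$ greedily among the $p^{ND}$ tuples of midpoints, subject to property 2. Each choice excludes at most $2^{ND}p^{d-1}\le(2^De)^N$ tuples, so $|\mathcal X|\ge P^N$. Hence
$$P^N\le\binom{s+N\Delta}{s}\le\min\Big\{\big(e(1+\tfrac s{N\Delta})\big)^{N\Delta},\ \big(e(1+\tfrac{N\Delta}s)\big)^{s}\Big\}.$$
The first term gives the first inequality. The second term, with $s\ge N$, gives the other. $\square$

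Consider the standard density-estimation rate $h=\Theta(N^{-1/(D+4)})$ with $D\ge5$ fixed. Here $P=N^{(D-4)/(2D+8)-o(1)}$. Constant depth then forces polynomially superlinear size, polylogarithmic depth forces size $\Omega(N\log N/\log\log N)$, and depth $N^{o(1)}$ forces size $\omega(N)$.

Some condition on the dimension is necessary. For $D\le3$ at the same rate we have $1/n=o(h^2)$. Each cell can then be assigned to a point of a grid of spacing $\Theta(h^2)$, moving every coordinate by at most $h^2/(10D)$. This changes each exponent by at most $1/5$. Binning followed by an FFT on $O(N^{6/7})$ points, as in [17], gives a fixed wiring of size $O(N)$ and depth $O(\log N)$.

## 3 Algorithms and Results

We now give one algorithm for each term of Theorem 2.3. Throughout this section $D=1$ and $N\ge2$.

**Algorithm with decisions.** The first algorithm uses no expansions. It prunes by the familiar monotonicity of row maxima [2] and evaluates the remaining terms directly.

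**Theorem 3.1. Cost of pruning alone:** *For random points, $h\le N^{-4}$ and $0\le t\le N$, with high probability $S(t)\le24N^2/(t+1)$. The same circuits serve all nonnegative weights.*

*Proof.* With probability at least $1-2/N$, any two queries are at least $N^{-3}$ apart, and so are any two references. Fix $w\ne0$. Let $r^*$, of weight $w^*$, contribute a largest term at a query $x'$. For any other query $x$,
$$\frac{w_jK(x,r_j)}{w^*K(x,r^*)}\le e^{(x-x')(r_j-r^*)/h^2}. \tag{3}$$
If $x-x'$ and $r_j-r^*$ have opposite signs, this is at most $e^{-N^2}$. In particular, the dominant reference is a nondecreasing function of the query.

Put $B=\lfloor t/2\rfloor+1$. Split each sorted point set into $B$ consecutive nonempty groups of at most $2N/B$ points. Let $\pi(a)$ be the group of the dominant reference of the last query in group $a$, and put $\pi(0)=1$ and $\pi(B+1)=B$.

For query group $a$, sum directly over reference groups $\pi(a-1)$ through $\pi(a+1)$. Apply (3) with $x'$ the last query of group $a-1$ or $a+1$. It shows that the omitted terms make up at most a fraction $Ne^{-N^2}$ of each sum.

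At most $\sum_a(\pi(a+1)-\pi(a-1)+1)\le3B$ pairs of groups are used. The size is thus at most $12N^2/B\le24N^2/(t+1)$. The circuit depends on $w$ only through $\pi$, and there are $\binom{2B-1}{B}\le4^{B-1}\le2^t$ nondecreasing maps $\pi$. $\square$

**Algorithm without decisions.** The second algorithm passes the weights through a chain of translations on a lattice. For each query and reference, the straight path between them dominates all other paths. Any single step of that path determines both of its endpoints. The chain can therefore read the digits of one endpoint, one at a time, and combine them with the other endpoint.

Layered graphs with unique straight shortest paths appear in [7], and the identity (5) below is a form of Bluestein's chirp identity [4]. We use two standard facts [5, 14]. A Hankel matrix of order $n$ has a linear circuit of size $O(n\log n)$. A Vandermonde matrix with at most $n$ rows and columns, or its transpose, has one of size $O(n\log^2n)$.

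**Theorem 3.2. Polylogarithmic dependence on the bandwidth:** *Suppose that the points lie in $[0,1)$, and that each interval $[a/N,(a+1)/N)$ with integer $a$ holds at most $\kappa$ queries and at most $\kappa$ references. Let $0<\epsilon\le1/2$ and $b=\lceil\log_2(N/h\epsilon)\rceil$. Then one circuit of size $O(\kappa^2Nb^6)$ approximates every entry $K(x_i,r_j)$ to relative error $\epsilon$. It therefore has relative error $\epsilon$ for all nonnegative weights.*

*Proof.* Put $T=4b+2$, $\gamma=1/(4T)$ and $\tau=(Nh)^{-2}$. Scaling rows and columns preserves entrywise relative error, and we do so freely.

*Large bandwidths.* Suppose that $\tau<8T\ln(6T/\epsilon)$, so that $1/h=O(Nb)$. We use the standard identity (compare [15])
$$K(x,r)=\frac1h\sqrt{\frac2\pi}\int e^{-(x-z)^2/h^2}e^{-(z-r)^2/h^2}\,dz .$$
After division by $K(x,r)$, the right side is the integral of a normal density with mean $(x+r)/2$ and standard deviation $h/2$.

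Apply the trapezoidal rule with spacing $\delta=h/b$. By Poisson summation, the relative error is at most $2\sum_{j\ge1}e^{-\pi^2j^2b^2/2}\le\epsilon/2$. Dropping the nodes outside $[-bh-\delta,\,1+bh+\delta]$ adds at most $e^{-2b^2}\le\epsilon/2$. There remain $O(Nb^2)$ equally spaced nodes. The approximation is thus a product of a Vandermonde matrix, a transposed one, and diagonal matrices. Its size is $O(Nb^4)$.

*Small bandwidths.* Now suppose that $\tau\ge8T\ln(6T/\epsilon)$. Write each query as $Nx=a+\sigma\gamma+\xi$, with integers $0\le a<N$ and $0\le\sigma<4T$, and with $0\le\xi<\gamma$. Split the queries into $4T\kappa$ classes, each having a common $\sigma$ and at most one point for each $a$. Do the same for the references. We treat each of the $O(\kappa^2b^2)$ pairs of classes separately and add the results.

Within a pair of classes, the common shifts only rescale rows and columns. We may therefore place the scaled queries at $a+\xi_a$ and the scaled references at $c+\eta_c$, where $\xi_a,\eta_c\in[0,\gamma)$. Set $\xi_a=0$ or $\eta_c=0$ whenever the subscript is not the index of a point. After another rescaling, the target entries are
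$$F(a,c)=\exp\big(-\tfrac\tau2v^2+\tau v(\eta_c-\xi_a)+\tau\xi_a\eta_c\big),\qquad v=a-c. \tag{4}$$

We use layers $0,\dots,T$. Reference $c$ enters at $z_0=Tc$, and query $a$ exits at $z_T=Ta$. The layers between have positions $z_s\in\{0,\dots,TN\}$. In each even layer between the ends, every position has two copies, indexed by a bit $\beta$. For a step from $z_{s-1}$ to $z_s$, define
$$v_s=z_s-z_{s-1},\qquad \hat c_s=\frac{z_s-sv_s}T,\qquad \hat a_s=\frac{z_s+(T-s)v_s}T .$$
The matrices between consecutive layers are specified as follows.

> **CHAIN.** Every step $s$ carries the factor $e^{-\tau v_s^2/2T}$. In addition:
>
> - Step $1$ multiplies by $e^{\tau v_1\eta_c}$.
> - For $l=1,\dots,2b$:
>   - Step $2l$ enters only the copy whose bit $\beta$ is the $l$-th binary digit of $\eta_{\hat c_{2l}}/\gamma$.
>   - Step $2l+1$ leaves copy $\beta$ and multiplies by $\exp(\tau\gamma2^{-l}\beta\,\xi_{\hat a_{2l+1}})$.
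> - Step $T$ multiplies by $e^{-\tau v_T\xi_a}$.

*Error.* Entry $(a,c)$ of the product is a sum over position sequences from $Tc$ to $Ta$. Each sequence determines its bits. On the straight sequence $z_s=Tc+sv$, we have $\hat c_s=c$ and $\hat a_s=a$ at every step. Its weight is therefore (4), except that in the last term $\eta_c/\gamma$ is truncated to $2b$ digits. Since $\tau\gamma^22^{-2b}\le\epsilon$, this weight lies between $(1-\epsilon)F(a,c)$ and $F(a,c)$.

Any other sequence has $v_s=v+e_s$ for a nonzero integer vector $e$ with $\sum_se_s=0$. Whichever digits it reads, its digit factors have product at most $e^{\tau\gamma^2}$. Its weight divided by $F(a,c)$ is thus at most
$$\exp\Big(-\frac\tau{2T}\|e\|^2+\tau\gamma(|e_1|+|e_T|)+\tau\gamma^2\Big)\le\exp\Big(-\frac\tau{8T}\|e\|^2\Big).$$
Put $u=e^{-\tau/8T}\le\epsilon/(6T)$. These ratios sum to at most
$$\Big(\sum_{j\in\mathbb Z}u^{j^2}\Big)^T-1\le(1+3u)^T-1\le\epsilon .$$
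All weights are nonnegative, so the entry has relative error at most $\epsilon$.

*Size.* Up to scaling, the first step has entries $(e^{\tau(c+\eta_c)})^{z_1}$ and the last has entries $(e^{\tau(a+\xi_a)})^{z_{T-1}}$. These are Vandermonde matrices, one of them transposed, and they cost $O(TN\log^2(TN))$.

Every other step consists of two matrices of the form
$$e^{-\tau(z-z')^2/2T}\,\phi(\alpha z+\alpha'z'),\qquad z=z_s,\quad z'=z_{s-1}.$$
Here $(\alpha,\alpha')$ is $(1-s,\,s)$ or $(T-s+1,\,s-T)$. As $2\le s\le T-1$, both entries are nonzero integers of absolute value at most $T$. The identity
$$zz'=\frac{(\alpha z+\alpha'z')^2-\alpha^2z^2-\alpha'^2z'^2}{2\alpha\alpha'} \tag{5}$$
shows that, up to scaling, the entry depends only on $\alpha z+\alpha'z'$. The matrix is therefore a scaled submatrix of a Hankel matrix of order $O(T^2N)$.

The whole chain has size $O(T^3N\log(TN))=O(Nb^4)$. Summing over the pairs of classes proves the theorem. $\square$

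**Results.** Random points satisfy the hypothesis of Theorem 3.2 with $\kappa=O(\log N)$, with high probability. The table collects the bounds that hold for such points with high probability.

| Decisions | Bandwidth | Lower bound | Upper bound |
|---|---|---|---|
| $0$ | $0<h\le1$ | $\Omega\big(N\min\{N,\log(1/h)/\log N\}\big)$ | $O(N\log^8(N/h))$ |
| $0$ | $\log(1/h)=\omega(N\log N)$ | $(1-o(1))N^2$ | $N^2$ |
| $0\le t\le N$ | $h\le N^{-4-N/(t+1)}$ | $\Omega(N^2/(t+1))$ | $O(N^2/(t+1))$ |

By the first row, a single circuit of size $N\operatorname{polylog}N$ exists exactly when $\log(1/h)\le\operatorname{polylog}N$. Likewise, one of size $N^{1+o(1)}$ exists exactly when $\log(1/h)\le N^{o(1)}$.

**Discussion.** No choice of expansions or translation operators makes a single linear transform both subquadratic and relatively accurate at every bandwidth. At small enough bandwidths, and for every decision budget, such operators save at most a constant factor over pruning followed by direct evaluation. Tests such as those involving $G^{\min}$ in [12] are thus necessary, and linear cost at all bandwidths requires $\Omega(N)$ of them.

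The lower bounds do not give a superlinear cost for methods that make that many decisions, or for a single weight vector known in advance. Theorem 3.2 counts exact operations, and its FFTs involve heavy cancellation. Its role is to limit how far the lower bound can be strengthened, and we do not propose it as a floating-point method. The exact power of $\log(1/h)$ remains open, as does a comparable upper bound for arbitrarily clustered points.
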